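\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\real}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\err}{\operatorname{err}}

\title{What Memory Buys in Linear Gossip:\\ An Inverse-Square Law for Random Friedkin--Johnsen Models on Dense Regular Networks and Ring Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

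\begin{document}
\maketitle

\begin{abstract}
In the gossip dynamics of Frasca, Ravazzi, Tempo and Ishii, prejudiced agents meet in random pairs, and their time-averaged opinions approach the Friedkin--Johnsen equilibrium with mean square error $O(1/k)$. We ask how much smaller the constant in this estimate can be made if each agent keeps $m$ real variables instead of one. We allow every linear time-invariant rule, stable or not, for meetings along uniformly sampled edges. Consider any $d$-regular network of $n$ agents, with independent uniform influences of order $1/d$ and random $\pm1$ prejudices, and let $m$ be at most a small multiple of $\sqrt{d/\log n}$. We prove that, with high probability, the constant is at least of order $n^2/m^2$ for every rule, while it is of order $n^2$ for the original dynamics. A rule in which small groups pool their meetings attains the order $n^2/m^2$ on all dense regular networks and on ring lattices.
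\end{abstract}

\section{Introduction}

In the model of Friedkin and Johnsen~\cite{FJ}, agents who remain attached to their initial opinions settle on a profile of lasting disagreement. The model has everybody listen to all neighbors at once. Frasca, Ravazzi, Tempo and Ishii~\cite{FRTI} showed that the same profile emerges from random meetings in pairs. The opinions then keep oscillating, but their averages over $k$ steps converge with mean square error $O(1/k)$. Oscillations of this kind also occur with totally stubborn agents~\cite{ACFO}, in PageRank computation~\cite{IT}, and in a general class of affine dynamics~\cite{RFTI}. It is natural to ask how much of the error is due to the particular update rule, and how much to communicating in random pairs.

Two lines of work bear on this question. The first obtains faster algorithms from richer communication. The PageRank algorithm of Suzuki and Ishii~\cite{SI} needs two variables per node and no averaging, but the selected node transmits to all its neighbors simultaneously. With synchronous rounds and time-varying weights, one variable per node suffices to compute almost any linear map on a Hamiltonian network~\cite{KPM}. The second line proves that limited memory slows convergence. Examples are the lower bound of Olshevsky and Tsitsiklis~\cite{OT} for averaging with one variable per node, and the memory--sample trade-off for linear regression in~\cite{SSV}.

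This paper belongs to the second line. We keep the communication model of~\cite{FRTI}, give each agent $m$ real variables, and let a designer who knows all the weights choose any linear time-invariant rule for the meetings. Let $\sigma_m^2$ be the best constant achievable in front of $1/k$. We consider $d$-regular networks of $n$ agents, with random influences and prejudices as specified in Section~\ref{sect:model}, and $m$ up to a small multiple of $\sqrt{d/\log n}$. We prove that, with high probability, $\sigma_m^2$ is at least of order $n^2/m^2$ on every such network, and that
\[
\sigma_m^2=\Theta(n^2/m^2)
\]
if the network is dense or is a ring lattice. The rule of~\cite{FRTI} has a constant of order $n^2$. In this setting it is therefore optimal, up to a constant factor, among linear time-invariant rules with bounded memory. The reason for the square is that one meeting can carry the influence of about $m$ agents on about $m$ others.

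The closest earlier papers are~\cite{FRTI} and~\cite{OT}. The first bounds the error of one rule from above, whereas we optimize over rules. The second concerns the convergence time of deterministic averaging with scalar states, whereas we study the sampling noise and its dependence on the state dimension. We know of no published lower bound on this noise for general linear rules. The main difficulty is that a rule has about $ndm^2$ unrestricted coefficients, while the equilibrium depends on only $nd$ weights. We show that if the noise of a rule is small, then its outcome can be approximately rebuilt from $O(nm^2)$ numbers. The argument borrows the isotropic normalization of Forster~\cite{Forster} and the sparsification theorem of Batson, Spielman and Srivastava~\cite{BSS}. It ends with a count of sign patterns in the manner of Warren~\cite{Warren}.

\subsection*{Paper organization}
Section~\ref{sect:model} recalls the equilibrium and the dynamics of~\cite{FRTI}. Section~\ref{sect:memory} introduces protocols with memory, states the lower and upper bounds, and compares them on examples. The bounds are proved in Section~\ref{sect:analysis}, and Section~\ref{sect:conclusion} lists what remains open.

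\subsection*{Notation}
The network is a directed graph $\G=(\V,\E)$ with $n\ge2$ nodes and a self-loop at each node. We put $p=1/|\E|$, and $d_i$ is the number of edges $(i,j)$ leaving $i$, loop included. The network is \emph{$d$-regular} if every node has $d\ge1$ outgoing and $d$ incoming edges besides its loop. The unit vectors are $\e_i$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the operator norm, $\|\cdot\|_\Fr$ the Frobenius norm, and $\|\cdot\|_*$ the nuclear norm, which is the sum of the singular values. We often use $\|XY\|_*\le\|X\|_\Fr\|Y\|_\Fr$ and, for $n\times n$ matrices, $\|X\|_*\le\sqrt n\|X\|_\Fr$. The semidefinite order is written $\preceq$.

\section{Prejudiced agents and pairwise meetings}\label{sect:model}

\subsection{The Friedkin--Johnsen equilibrium}
Let $W=(w_{ij})$ be a row-stochastic matrix with positive diagonal and with $w_{ij}=0$ for $(i,j)\notin\E$, and let $\Lambda=I-\diag(W)$. Given prejudices $u\in\real^\V$, the iteration $x(k+1)=\Lambda Wx(k)+(I-\Lambda)u$ converges to
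\[
x'=Vu,\qquad V=(I-\Lambda W)^{-1}(I-\Lambda),
\]
and $V$ is nonnegative. We describe the model by its \emph{influences} $a_{ij}=(1-w_{ii})w_{ij}/w_{ii}$ for $j\ne i$, with $a_{ii}=0$. The matrix $V^{-1}$ has off-diagonal entries $-a_{ij}$ and unit row sums, so
\[
V^{-1}=\Delta-A,\qquad A=(a_{ij}),\qquad \Delta=\diag\Big(1+\sum_ja_{ij}\Big).
\]
Since $\sum_ja_{ij}=(1-w_{ii})^2/w_{ii}$, every choice of nonnegative influences on the non-loop edges comes from exactly one $W$.

Some equilibria are trivial to reach, for instance when $A=0$. Our lower bound concerns typical ones, in the following sense.

\begin{assumption}\label{ass}
The network is $d$-regular. The influences on its $nd$ non-loop edges are independent and uniform on $[0,\lambda/d]$, where $\lambda>0$ is fixed.
\end{assumption}

The influences are drawn once and are known to the designer. The prejudices are independent uniform signs, unknown to the designer. All errors below are computed for fixed influences, by averaging over the prejudices and the meetings.

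\subsection{The gossip dynamics of~\cite{FRTI}}
The edges $\theta(0),\theta(1),\dots$ are drawn uniformly from $\E$, independently of each other and of $u$. Start from $x(0)=u$. If $\theta(k)=(i,j)$, only agent $i$ moves. With the coefficients chosen in~\cite{FRTI} to reproduce $x'$, the update on a regular network reads
\begin{equation}\label{eq:original}
x_i(k+1)=x_i(k)+w_{ii}\Big(a_{ij}\big(x_j(k)-x_i(k)\big)+\frac{u_i-x_i(k)}{d_i}\Big).
\end{equation}
This is a convex combination of $x_i(k)$, $x_j(k)$ and $u_i$.

For any process $y(k)$ of expressed opinions we define
\[
\bar y(k)=\frac1{k+1}\sum_{\ell=0}^ky(\ell),\qquad \err(k)=\Exp\|\bar y(k)-x'\|^2,
\]
and we call $\sigma^2=\limsup_{k\to\infty}(k+1)\err(k)$ its \emph{ergodic constant}. The following estimate, proved in Section~\ref{sect:upper}, is our benchmark.

\begin{proposition}[Original dynamics]\label{prop:original}
Under Assumption~\ref{ass}, the dynamics~\eqref{eq:original} with $y=x$ has $\sigma^2\le(4\lambda+2)^2\|V\|^2n^2$.
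\end{proposition}

\section{Gossip protocols with memory}\label{sect:memory}

Let each agent hold its prejudice and $m\ge1$ further real variables. Put $\mu=m+1$ and $N=n\mu$. The state $s\in\real^N$ has one block of size $\mu$ per agent, and the $n\times N$ matrix $P$ extracts the prejudices. A matrix is \emph{local} if it is block diagonal with respect to the agents. An $N\times N$ matrix is \emph{carried by the edge} $e$ if all its nonzero entries have both row and column in the blocks of the endpoints of $e$.

A \emph{protocol with memory $m$} is a system
\begin{equation}\label{eq:protocol}
s(0)=Su,\qquad s(k+1)=(I-X_{\theta(k)})s(k),\qquad y(k)=Cs(k),
\end{equation}
where $S$ and $C$ are local, each $X_e$ is carried by $e$, and $PS=I$, $PX_e=0$. Thus the two agents who meet may read each other's whole state, and both may update. The coefficients may depend on the entire network and on all influences. We impose no condition of sign, size or stability on them. The dynamics~\eqref{eq:original} is a protocol with memory one. We write $\sigma_m^2$ for the infimum of $\sigma^2$ over all protocols with memory $m$.

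Our lower bound also holds in finite time, once the error is smoothed over the horizon. For $T\ge2$ let
\begin{equation}\label{eq:weights}
\R(T)=\sum_{k\ge0}\pi_k\err(k),\qquad \pi_k=(1-\beta)^2(k+1)\beta^k,\qquad\beta=\frac T{T+2}.
\end{equation}
The weights $\pi_k$ form a probability distribution with mean $2\beta/(1-\beta)=T$ and variance $2\beta/(1-\beta)^2$.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $\lambda>0$ there is $c>0$ such that, under Assumption~\ref{ass}, the following holds with probability at least $1-e^{-cnd}$. Every protocol whose memory satisfies
\begin{equation}\label{eq:range}
1\le m^2\le\frac{c\,d}{\log n}
\end{equation}
has
\[
\R(T)\ge c\min\Big\{\frac nd,\ \frac{n^2}{m^2T}\Big\}\quad\text{for all }T\ge2,
\qquad\text{and}\qquad
\sigma^2\ge\frac c2\,\frac{n^2}{m^2}.
\]
\end{theorem}

The term $n/d$ reflects the error made without any communication. Indeed, the guess $y=\Delta^{-1}u$ has error $\|VA\Delta^{-1}\|_\Fr^2\le\lambda^2\|V\|^2n/d$.

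The finite-time bound shows that accepting a small bias does not help. Suppose that a protocol as in the theorem has $\err(k)\le b+v/(k+1)$ for all $k$, with $b\le cn/(2d)$. Then $\R(T)\le b+2v/T$, and the choice $T=nd/m^2$ gives $v\ge cn^2/(4m^2)$.

The upper bound needs neither regularity nor randomness. A \emph{group} is a set of agents that induces a connected subgraph when directions are ignored.

\begin{theorem}[Upper bound]\label{thm:upper}
Consider any network and any nonnegative influences, the largest being $a_{\max}$. Partition $\V$ into groups of size at most $g$. Let $q$ be the number of ordered pairs of groups, equal or not, with an edge from the first to the second. Then, for $m\ge2g-1$,
\[
\sigma_m^2\le2\,|\E|\,\|V\|^4a_{\max}^2\,(q+n).
\]
\end{theorem}

\subsection{Pooling the meetings of a group}\label{sect:pool}
We describe the protocol behind Theorem~\ref{thm:upper}. For groups $I$ and $J$, let $n_{IJ}$ be the number of edges in $I\times J$. In each group fix a set of edges that forms a spanning tree when directions are ignored.

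Agent $i\in I$ holds its opinion $x_i$, which is its output. For each other $\ell\in I$ it also holds a \emph{copy} $v_{i\ell}$ of the opinion of $\ell$ and a \emph{correction} $r_{i\ell}$ to be delivered to $\ell$. We use both $v_{\ell\ell}$ and $r_{\ell\ell}$ as other names for $x_\ell$. This makes $2|I|-1$ variables, all starting at zero. Fix a small $\alpha>0$. When an edge $(i,j)\in I\times J$ is drawn, the following increments are computed from the current state and added to it.
\begin{enumerate}
\item The opinion $x_i$ receives $\alpha(u_i-\Delta_{ii}x_i)/d_i$.
\item For every $\ell\in I$, the variable $r_{i\ell}$ receives $\alpha\,n_{IJ}^{-1}\sum_{h\in J}a_{\ell h}v_{jh}$.
\item If $(i,j)$ is a tree edge, then for every $\ell\in I$ let $t$ be its endpoint nearer to $\ell$ in the tree, and $f$ the farther one. The copy $v_{f\ell}$ receives $\alpha(v_{t\ell}-v_{f\ell})$, and the amount $\alpha r_{f\ell}$ is moved from $r_{f\ell}$ to $r_{t\ell}$.
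\end{enumerate}
In~\eqref{eq:original}, the influence of $h$ on $\ell$ is exerted only along the edge $(\ell,h)$, and it fluctuates with the frequency of that edge. Here it is spread over $n_{IJ}$ edges, and $n_{IJ}$ can be as large as $g^2$. The third step will turn out to add no noise in the limit $\alpha\to0$.

\subsection{Examples: dense networks and ring lattices}
In the \emph{ring lattice} of even degree $d<n$, the agents sit on a circle and each is linked to the $d/2$ nearest ones on either side.

\begin{corollary}[Inverse-square law]\label{cor}
For every $\lambda>0$ there are $c,c_1>0$ such that, under Assumption~\ref{ass} and if $cd\ge\log n$, the following holds with probability at least $1-2e^{-cd}$. The dynamics~\eqref{eq:original} has $\frac c2n^2\le\sigma^2\le c_1n^2$, and for all $m$ satisfying~\eqref{eq:range},
\[
\frac c2\,\frac{n^2}{m^2}\le\sigma_m^2\le c_1\,\frac nd\cdot\frac{n^2}{m^2}.
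\]
On a ring lattice the factor $n/d$ can be dropped.
\end{corollary}

The bounds therefore match on ring lattices, and on all regular networks whose degree is at least a fixed fraction of $n$.

\begin{proof}
Theorem~\ref{thm:lower} remains true when $c$ is decreased, so we take $c\le\min\{1/6,1/(32\lambda^2)\}$. That theorem gives the lower bounds. By Hoeffding's inequality, all row and column sums of $A$ are within $1/4$ of $\lambda/2$, except with probability at most $4ne^{-d/(8\lambda^2)}\le e^{-cd}$. In that case $\|A\|\le\lambda/2+1/4$ and $\Delta\succeq(\lambda/2+3/4)I$, so $\|V\|\le2$. Proposition~\ref{prop:original} then settles the claim on~\eqref{eq:original}. With $g=\lceil m/2\rceil$, Theorem~\ref{thm:upper} gives
\[
\sigma_m^2\le64\lambda^2\,\frac nd\,(q+n).
\]
Since $n\le nd/m^2$, it remains to choose the groups.

On a ring lattice take arcs of $g$ agents, one arc being possibly shorter. There are at most $2n/g$ arcs, and each has edges to at most $d/g+5\le6d/g$ arcs. Hence $q\le12nd/g^2$.

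On any regular network we find a partition into at most $8n/g$ groups, so that $q\le64n^2/g^2$. For $g\le4$ singletons will do. Otherwise declare each agent a center with probability $4/g$, independently. By Chernoff's bound, the probability that some agent has edges to fewer than $2d/g$ other centers is at most $ne^{-d/(2g)}\le n^{-2}<1/2$. With probability at least $1/2$ there are at most $8n/g$ centers. Fix an outcome that is good in both respects. If each non-center splits a unit load equally among the centers to which it has an edge, no center receives more than $g/2$. By Hall's theorem, each non-center can be assigned to one of those centers with at most $\lceil g/2\rceil\le g-1$ agents per center. The resulting stars are the groups.
\end{proof}

Some restriction like~\eqref{eq:range} is needed, as the usual block layout of a matrix--vector product shows. On the complete graph, split the agents into $\lfloor\sqrt n\rfloor$ sets of size at most $\sqrt n+2$, and give each ordered pair $(I,J)$ of sets a different agent who records the prejudices of $J$. Each $i\in I$ records $\sum_{j\in J}V_{ij}u_j$, as computed from those records, whenever it meets that agent. With memory $2\sqrt n+2$, all outputs become exact after a time with exponential tails. Hence the range of $m$ in Theorem~\ref{thm:lower} cannot be enlarged by more than a factor of order $\sqrt{\log n}$.

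\section{Analysis of the protocols}\label{sect:analysis}

We proceed in four steps: (i) we turn a protocol with small error into a static linear system of small cost; (ii) we normalize this system and split off a local part; (iii) we deduce that its solution is close to a matrix with few parameters; (iv) we show that a typical $V$ is far from all such matrices. The last subsection proves the upper bounds. Throughout, $\bar X=p\sum_eX_e$.

\subsection{From protocols to linear systems}
A \emph{realization} of an $n\times n$ matrix $U$ consists of local matrices $C$ and $L_0$, matrices $X_e$ carried by the edges, and matrices $F\in\real^{n\times N}$ and $M\in\real^{N\times n}$ such that, with $L=L_0+p\sum_eX_e$,
\begin{equation}\label{eq:real}
PM=I,\qquad LM=0,\qquad FL=C-UP.
\end{equation}
Its \emph{cost} is $p\sum_e\|FX_eM\|_\Fr^2$. One may think of $Mu$ as the mean state, and of $F$ as the accumulated effect on the outputs of a change of state. The cost is modeled on the asymptotic variance in averaged stochastic approximation~\cite{PJ}.

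\begin{lemma}\label{lem:real}
If a protocol with memory $m$ has $\R(T)<r$ for some $T\ge2$, then some $U$ with $\|U-V\|_\Fr^2<r$ has a realization of cost less than $8Tr$.
\end{lemma}

\begin{proof}
Write $\bar y(k)=\bar Y(k)u$, where $\bar Y(k)$ depends only on $\theta(0),\dots,\theta(k-1)$. Then $\err(k)=\Exp\|\bar Y(k)-V\|_\Fr^2$. With $\bar A=I-\bar X$, define
\begin{align*}
J_e(k)&=\sum_{t=0}^{k-1}\big(\Exp[\bar Y(k)\mid\theta(t)=e]-\Exp\bar Y(k)\big)\\
&=\frac1{k+1}\sum_{\ell=0}^k\sum_{t=0}^{\ell-1}C\bar A^{\ell-1-t}(\bar X-X_e)\bar A^tS.
\end{align*}
The centered conditional expectations given the different $\theta(t)$ are mutually orthogonal projections of $\bar Y(k)-V$. They are the first terms of Hoeffding's decomposition. The Bessel and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:bessel}
p\sum_e\|J_e(k)\|_\Fr^2\le k\err(k).
\end{equation}

Regard $\R=\sum_k\pi_k\err(k)$ as a function of $\beta$. It is finite and continuous on $(0,\beta_0]$, where $\beta_0=T/(T+2)\ge1/2$. At $\beta_0$ we have $\R<r$ and $(T+2)\R/\beta^2<8Tr$. Fix $\beta$ slightly below $\beta_0$ so that both inequalities persist and $\Phi=(I-\beta\bar A)^{-1}$ exists. From now on $\pi_k$ and $\R$ refer to this $\beta$, and $T'\le T$ is the mean of $(\pi_k)$. Put
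\[
M=(1-\beta)\Phi S,\qquad F=C\Phi,\qquad U=CM.
\]
We claim that
\begin{equation}\label{eq:series}
\sum_k\pi_k\,\Exp\bar Y(k)=U,\qquad\sum_k\pi_kJ_e(k)=\beta F(\bar X-X_e)M.
\end{equation}
For small $\beta$ these identities follow by summing geometric series. Their left sides converge for $|\beta|<\beta_0$, by~\eqref{eq:bessel} and the finiteness of $\R(T)$, and their right sides are rational in $\beta$. They therefore hold at the chosen $\beta$, whatever the spectrum of $\bar A$.

The first identity gives $\|U-V\|_\Fr^2\le\R<r$. The second one and~\eqref{eq:bessel} give
\[
\beta^2p\sum_e\|F(\bar X-X_e)M\|_\Fr^2\le\Big(\sum_k\pi_k\sqrt{k\err(k)}\Big)^2\le T\R.
\]
Next we differentiate the first identity in $\beta$. We have $dU/d\beta=-C\Phi\bar X\Phi S$ and $d\pi_k/d\beta=\pi_k(k-T')/\beta$, so
\[
\beta F\bar XM=-(1-\beta)\sum_k\pi_k(k-T')\big(\Exp\bar Y(k)-V\big).
\]
By Cauchy--Schwarz and the formula for the variance of $(\pi_k)$, this implies $\beta^2\|F\bar XM\|_\Fr^2\le2\R$. Adding the two estimates,
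\[
p\sum_e\|FX_eM\|_\Fr^2\le(T+2)\R/\beta^2<8Tr.
\]

Finally take $L_0=(1-\beta)(I-SP)$ and the edge matrices $\beta X_e$, which only lowers the cost. Then $L=\Phi^{-1}-(1-\beta)SP$. From $P\bar X=0$ we get $(1-\beta)P\Phi=P$, so $PM=I$. It follows that $LM=(1-\beta)(S-SPM)=0$ and $FL=C-UP$.
\end{proof}

\subsection{Normalization and splitting}
The variables of different agents may be almost linearly dependent. The next lemma limits such dependence by damping a small fraction of the directions of $u$. It is a regularized block version of Forster's isotropic position~\cite{Forster}. We call a positive definite $N\times N$ matrix $\Sigma$ \emph{$\kappa$-spread} if $\Sigma\preceq\kappa D$, where $D$ is the block diagonal part of $\Sigma$.

\begin{lemma}\label{lem:spread}
Let $M\in\real^{N\times n}$, $\varepsilon\in(0,1)$ and $\delta>0$. There is a matrix $K$ with $0\prec K\preceq I$ and $\tr(I-K)\le\varepsilon n$ such that $\Sigma=MKM^\top+\delta I$ is $(2\mu/\varepsilon)$-spread.
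\end{lemma}

\begin{proof}
Let $M_i$ be the block rows of $M$. On positive definite matrices consider
\[
K\mapsto\frac\mu\varepsilon(\log\det K-\tr K)-\sum_i\log\det(M_iKM_i^\top+\delta I).
\]
The last sum is at least $N\log\delta$. The function thus tends to $-\infty$ when an eigenvalue of $K$ tends to $0$ or $\infty$, and it has a maximizer. There its gradient vanishes, that is, $\frac\mu\varepsilon(K^{-1}-I)=M^\top D^{-1}M$. With $Z=D^{-1/2}MK^{1/2}$ this reads
\[
Z^\top Z=\frac\mu\varepsilon(I-K).
\]
Hence $K\preceq I$ and $\|Z\|^2\le\mu/\varepsilon$. The matrix $D^{-1/2}\Sigma D^{-1/2}=ZZ^\top+\delta D^{-1}$ has trace $N$, so $\tr(I-K)\le\varepsilon N/\mu=\varepsilon n$. Its norm is at most $\mu/\varepsilon+1\le2\mu/\varepsilon$.
\end{proof}

A \emph{pair vector} is a vector of $\real^N$ supported on the blocks of at most two agents. A positive definite matrix is \emph{short} if it is a sum of at most $4N$ terms $vv^\top$ with pair vectors $v$. We use the following case of~\cite[Theorem~3.1]{BSS}. If $Q=\sum_hv_hv_h^\top$ is a positive definite $N\times N$ matrix, then there are weights $\omega_h\ge0$, at most $4N$ of them nonzero, with
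\begin{equation}\label{eq:bss}
Q\preceq\sum_h\omega_hv_hv_h^\top\preceq9Q.
\end{equation}

\begin{lemma}\label{lem:split}
Let $\Sigma$ and $\Sigma'$ be $\kappa$-spread. Let each $X_e$ be carried by $e$, and suppose that $\sum_e\|\Sigma'^{1/2}X_e\Sigma^{1/2}\|_\Fr^2\le\rho^2$. Then there are short matrices $Q,Q'$ and a matrix $Y$ such that $\sum_eX_e-Y$ is local and
\begin{gather*}
\tr(Q\Sigma)\le18N,\qquad\tr(Q'\Sigma')\le18N,\\
\|\Sigma'^{1/2}YQ^{-1/2}\|_\Fr\le6\sqrt\kappa\,\rho,\qquad\|Q'^{-1/2}Y\Sigma^{1/2}\|_\Fr\le6\sqrt\kappa\,\rho.
\end{gather*}
\end{lemma}

\begin{proof}
The statement is invariant under the local change of coordinates $\Sigma\to D^{-1/2}\Sigma D^{-1/2}$, $Q\to D^{1/2}QD^{1/2}$, applied also to the primed matrices, together with $X_e\to D'^{1/2}X_eD^{1/2}$ and likewise for $Y$. So we assume that the diagonal blocks of $\Sigma$ and $\Sigma'$ are identities. Then $\|\Sigma\|\le\kappa$ and $\|\Sigma\|_\Fr^2\le\kappa\tr\Sigma=\kappa N$, and the same holds for $\Sigma'$.

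For $e=(i,j)$ we work on the blocks of $i$ and $j$, padding with zeros when needed. Let $\Sigma_e$ be the corresponding principal submatrix of $\Sigma$, and $\Pi_e$ its spectral projector for the eigenvalues below $1/2$. If $i=j$, then $\Pi_e=0$. Otherwise the eigenvalues of $\Sigma_e$ are $1$ plus or minus the singular values of the block $\Sigma_{ij}$, so $\rank\Pi_e\le4\|\Sigma_{ij}\|_\Fr^2$. Defining $\Sigma'_e$ and $\Pi'_e$ in the same way, we obtain
\begin{equation}\label{eq:ranks}
\sum_e(\rank\Pi_e+\rank\Pi'_e)\le8\kappa N.
\end{equation}
Put $\tilde X_e={\Sigma'_e}^{1/2}X_e\Sigma_e^{1/2}$ and $\rho_e=\|\tilde X_e\|_\Fr$. As $\rho_e^2=\tr(X_e^\top\Sigma'X_e\Sigma)$, we have $\sum_e\rho_e^2\le\rho^2$. We split
\[
X_e=X_e^0+X_e^1,\qquad X_e^0=(I-\Pi'_e)X_e(I-\Pi_e).
\]

\emph{The first part.} By the choice of the projectors, $\|X_e^0\|_\Fr\le2\rho_e$. Let $Y_0$ be $\sum_eX_e^0$ with its diagonal blocks set to zero. At most two edges contribute to each remaining block, so $\|Y_0\|_\Fr\le\sqrt8\,\rho$.

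\emph{The second part.} The matrix
\[
{\Sigma'_e}^{1/2}X_e^1\Sigma_e^{1/2}=\tilde X_e-(I-\Pi_e')\tilde X_e(I-\Pi_e)
\]
has Frobenius norm at most $\rho_e$ and rank at most $\rank\Pi_e+\rank\Pi'_e$. Taking its singular value decomposition and collecting the terms of all edges, we write
\[
Y_1:=\sum_eX_e^1=\sum_ht_h\psi_h\phi_h^\top .
\]
Here $t_h>0$, and $\psi_h,\phi_h$ are pair vectors with $\psi_h^\top\Sigma'\psi_h=\phi_h^\top\Sigma\phi_h=1$. By~\eqref{eq:ranks} and Cauchy--Schwarz, $\tau:=\sum_ht_h\le\sqrt{8\kappa N}\,\rho$. Define
\[
Q=I+\frac N\tau\sum_ht_h\phi_h\phi_h^\top,\qquad Q'=I+\frac N\tau\sum_ht_h\psi_h\psi_h^\top,
\]
with $Q=Q'=I$ if $\tau=0$. Then $\tr(Q\Sigma)$ and $\tr(Q'\Sigma')$ are at most $2N$.

Let $H$ and $H'$ have columns $\sqrt{t_h}\,\phi_h$ and $\sqrt{t_h}\,\psi_h$, so that $Y_1=H'H^\top$. We have $\|\Sigma'^{1/2}H'\|_\Fr^2=\tau$ and $\|H^\top Q^{-1/2}\|^2\le\tau/N$. Since also $Q\succeq I$, the matrix $Y=Y_0+Y_1$ satisfies
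\[
\|\Sigma'^{1/2}YQ^{-1/2}\|_\Fr\le\sqrt{8\kappa}\,\rho+\tau/\sqrt N\le6\sqrt\kappa\,\rho.
\]
The other estimate is symmetric. Finally we replace $Q$ and $Q'$ by short matrices using~\eqref{eq:bss}. This multiplies the traces by at most $9$ and does not increase the two norms.
\end{proof}

\subsection{Compression of a realization}
Let $\U_m$ be the set of matrices
\begin{equation}\label{eq:compressed}
\hat U=C\,\Omega^{-1}P^\top(P\Omega^{-1}P^\top)^{-1},\qquad\Omega=Q+B^\top Q'^{-1}B,
\end{equation}
where $C\in\real^{n\times N}$ and $B\in\real^{N\times N}$ are local and $Q,Q'$ are short. There are at most $n^{16N}$ ways to choose the agents supporting the $8N$ pair vectors. Once they are chosen, $\hat U$ depends on at most $16N\mu+N\mu+N\le18n\mu^2$ real parameters.

We say that two $n\times n$ matrices are \emph{$(r,t)$-close} if their difference is the sum of a matrix of rank at most $r$ and a matrix of nuclear norm less than $t$. The following result holds on every network.

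\begin{proposition}[Compression]\label{prop:compress}
Suppose that $U$ has a realization of cost less than $\gamma$, and let $\varepsilon\in(0,1)$. Then $U$ is $\big(4\varepsilon n,\ 204\,\mu\sqrt{np\gamma/\varepsilon}\big)$-close to an element of $\U_m$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lem:spread} to $M$ and to $F^\top$. This gives $K$ and $K'$ such that
\[
\Sigma=MKM^\top+\delta I,\qquad\Sigma'=F^\top K'F+\delta I
\]
are $\kappa$-spread with $\kappa=2\mu/\varepsilon$. Since $K,K'\preceq I$,
\[
\|\Sigma'^{1/2}X_e\Sigma^{1/2}\|_\Fr^2\le\tr\big(X_e^\top(F^\top F+\delta I)X_e(MM^\top+\delta I)\big),
\]
and the right side tends to $\|FX_eM\|_\Fr^2$ as $\delta\to0$. For small $\delta$, Lemma~\ref{lem:split} thus applies to the matrices $pX_e$ with $\rho^2=p\gamma$. It yields $Q$, $Q'$ and a decomposition $L=L_1+Y$ with $L_1$ local. Put $\eta=6\sqrt{\kappa p\gamma}$ and
\[
\Omega=Q+\frac{18N}{\eta^2}L_1^\top Q'^{-1}L_1,\qquad\hat M=\Omega^{-1}P^\top(P\Omega^{-1}P^\top)^{-1}.
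\]
Then $\hat U=C\hat M$ belongs to $\U_m$.

From $LM=0$ we get $L_1M=-YM$. As $MKM^\top\preceq\Sigma$, it follows that
\[
\tr(K^{1/2}M^\top\Omega MK^{1/2})\le\tr(Q\Sigma)+\frac{18N}{\eta^2}\|Q'^{-1/2}Y\Sigma^{1/2}\|_\Fr^2\le36N.
\]
Since $P\hat M=PM=I$, we have $\hat M^\top\Omega(M-\hat M)=0$, and hence $\hat M^\top\Omega\hat M\preceq M^\top\Omega M$. The same trace bound therefore holds for $\hat M$, which gives
\begin{equation}\label{eq:hatM}
\|Q^{1/2}\hat MK^{1/2}\|_\Fr\le6\sqrt N,\qquad\|Q'^{-1/2}L_1\hat MK^{1/2}\|_\Fr\le\sqrt2\,\eta.
\end{equation}

By~\eqref{eq:real}, $\hat U-U=(C-UP)\hat M=F(L_1+Y)\hat M$. Using $F^\top K'F\preceq\Sigma'$, Lemma~\ref{lem:split} and~\eqref{eq:hatM}, we find
\begin{align*}
\|K'^{1/2}(\hat U-U)K^{1/2}\|_*
&\le\|K'^{1/2}FQ'^{1/2}\|_\Fr\,\|Q'^{-1/2}L_1\hat MK^{1/2}\|_\Fr\\
&\quad+\|K'^{1/2}FYQ^{-1/2}\|_\Fr\,\|Q^{1/2}\hat MK^{1/2}\|_\Fr\\
&\le\sqrt{18N}\cdot\sqrt2\,\eta+\eta\cdot6\sqrt N=12\sqrt N\,\eta.
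\end{align*}
Let $\Pi$ and $\Pi'$ be the spectral projectors of $K$ and $K'$ for the eigenvalues that are at least $1/2$. Each has corank at most $2\varepsilon n$, by the trace bound in Lemma~\ref{lem:spread}. So $\hat U-U$ differs from $\Pi'(\hat U-U)\Pi$ by a matrix of rank at most $4\varepsilon n$, and
\[
\|\Pi'(\hat U-U)\Pi\|_*\le24\sqrt N\,\eta=144\sqrt2\,\mu\sqrt{np\gamma/\varepsilon}.\qedhere
\]
\end{proof}

\subsection{Typical equilibria cannot be compressed}
We need two published results. The first is Talagrand's inequality~\cite[Theorem~6.6]{Tal}. A convex $\ell$-Lipschitz function of independent variables in $[-1,1]$ deviates from its median by $t$ or more with probability at most $4\exp(-t^2/(16\ell^2))$. The second is the bound on sign patterns in~\cite[Theorem~6.2.1]{Mat}. If $h\ge v\ge2$, then $h$ real polynomials of degree at most $D$ in $v$ variables take at most $(50Dh/v)^v$ sign vectors in $\{-,0,+\}^h$.

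\begin{lemma}\label{lem:nuclear}
On a $d$-regular network with $nd>16$, let the $n\times n$ matrix $\Xi$ have independent entries on the non-loop edges, each the difference of two independent fair bits, and zeros elsewhere. Then
\[
\Prob\big[\|\Xi\|_*\le n\sqrt d/32\big]\le4\exp(-2^{-14}nd).
\]
\end{lemma}

\begin{proof}
The variable $\|\Xi\|_\Fr^2$ is binomial with parameters $nd$ and $1/2$. By Chebyshev's inequality it is at least $nd/4$ with probability greater than $3/4$. In
\[
\tr\big[(\Xi\Xi^\top)^2\big]=\sum_{i,j,h,\ell}\Xi_{ij}\Xi_{hj}\Xi_{h\ell}\Xi_{i\ell},
\]
only terms with $i=h$ or $j=\ell$ can have nonzero mean. At most $2nd^2$ terms do, and each has mean at most $1/2$. So this trace is at most $4nd^2$ with probability at least $3/4$. When both events occur, H\"older's inequality for the singular values gives
\[
\|\Xi\|_*\ge\frac{\|\Xi\|_\Fr^3}{\tr[(\Xi\Xi^\top)^2]^{1/2}}\ge\frac{n\sqrt d}{16}.
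\]
The median of $\|\Xi\|_*$ is thus at least $n\sqrt d/16$. The nuclear norm is convex and $\sqrt n$-Lipschitz, and Talagrand's inequality completes the proof.
\end{proof}

\begin{proposition}\label{prop:count}
For every $\lambda>0$ there are $\varepsilon\in(0,1)$ and $c>0$ with the following property. Under Assumption~\ref{ass}, and for each $m$ satisfying~\eqref{eq:range}, the probability that $V$ is $(4\varepsilon n,\varepsilon n/\sqrt d)$-close to an element of $\U_m$ is at most $2\exp(-2^{-16}nd)$.
\end{proposition}

\begin{proof}
The row and column sums of $A$ are at most $\lambda$, so $\|V^{-1}\|\le\nu:=1+2\lambda$. Fix $\varepsilon$ with
\[
\sqrt{8\varepsilon}+6\nu^2\varepsilon/\lambda\le1/32.
\]
For small $c$, condition~\eqref{eq:range} forces $n$ to be as large as we wish, and $\mu\le n$.

The event in question is open in the influences, hence measurable. Write $a_{ij}=b_{ij}+\lambda\xi_{ij}/(2d)$, with $b_{ij}$ uniform on $[0,\lambda/(2d)]$ and $\xi_{ij}$ a fair bit, all independent. We condition on $b$, and call $\xi$ \emph{bad} if the event occurs. For each bad $\xi$ choose a witness $\hat U\in\U_m$, and let
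\[
\Pi=\begin{bmatrix}I\\\hat U\end{bmatrix}(I+\hat U^\top\hat U)^{-1}\begin{bmatrix}I&\hat U^\top\end{bmatrix}
\]
be the orthogonal projector on its graph. Unlike $\hat U$, this matrix has entries in $[-1,1]$. The \emph{label} of $\xi$ consists of the row sums of $\xi$ and the integer parts of the entries of $n^3\Pi$.

\emph{There are few labels.} Fix the supports of the pair vectors in~\eqref{eq:compressed}. Then $\Pi$ is obtained from matrices whose entries are at most quadratic in the parameters, by a bounded number of sums, products and inversions of size at most $n^2$. By Cramer's rule, its entries are ratios of polynomials of degree $n^{O(1)}$. After squaring, their common denominator is positive at all admissible parameters. The integer parts in the label are therefore determined by the signs of $4n^2(2n^3+1)$ polynomials of degree $n^{O(1)}$ in at most $18n\mu^2$ variables. There are at most $n^{16N}$ choices of supports and $n^n$ choices of row sums. Hence the number of labels is at most $\exp(c_2nm^2\log n)$, with an absolute constant $c_2$.

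\emph{Each label is rare.} Let $\xi$ and $\xi'$ be bad with the same label, and mark the objects attached to $\xi'$ with primes. Then $\Delta=\Delta'$ and $\|\Pi-\Pi'\|_\Fr\le2n^{-2}$. Put
\[
\Xi=\xi-\xi',\qquad H=\begin{bmatrix}I&-V^{-1}\end{bmatrix},\qquad H'=\begin{bmatrix}V'^{-1}\\I\end{bmatrix}.
\]
Both $H$ and $H'$ have norm at most $\sqrt2\,\nu$, and
\[
\frac{\lambda}{2d}\,\Xi=V'^{-1}-V^{-1}=H\Pi H'+H(I-\Pi')H'+H(\Pi'-\Pi)H'.
\]
Because $\Pi$ and $\Pi'$ project on the graphs of $\hat U$ and $\hat U'$,
\[
H\Pi=V^{-1}\begin{bmatrix}V-\hat U&0\end{bmatrix}\Pi,\qquad
(I-\Pi')H'=(I-\Pi')\begin{bmatrix}0\\V'-\hat U'\end{bmatrix}V'^{-1}.
\]
It follows that $\lambda\Xi/(2d)$ is a matrix of rank at most $8\varepsilon n$ plus a matrix of nuclear norm at most
\[
2\sqrt2\,\nu^2\varepsilon n/\sqrt d+4\nu^2n^{-3/2}\le3\nu^2\varepsilon n/\sqrt d,
\]
where we used that $n$ is large. By Weyl's inequalities, the singular values of $\Xi$ beyond the $\lfloor8\varepsilon n\rfloor$ largest sum to at most $6\nu^2\varepsilon n\sqrt d/\lambda$. The largest ones sum to at most $\sqrt{8\varepsilon n}\,\|\Xi\|_\Fr\le\sqrt{8\varepsilon}\,n\sqrt d$. Thus $\|\Xi\|_*\le n\sqrt d/32$.

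Now draw $\xi$ and $\xi'$ independently. By Lemma~\ref{lem:nuclear}, the probability that both are bad with a given label is at most $4\exp(-2^{-14}nd)$. Each label therefore has probability at most $2\exp(-2^{-15}nd)$. Summing over the labels proves the claim when $c\,c_2\le2^{-16}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\varepsilon$ from Proposition~\ref{prop:count} and let $c$ be small. If no $m$ satisfies~\eqref{eq:range}, there is nothing to prove. Otherwise, outside an event of probability at most $2n\exp(-2^{-16}nd)\le e^{-cnd}$, the matrix $V$ is not $(4\varepsilon n,\varepsilon n/\sqrt d)$-close to an element of $\U_m$ for any such $m$.

Suppose that a protocol with memory $m$ has $\R(T)<c\min\{n/d,n^2/(m^2T)\}$. Lemma~\ref{lem:real} gives a matrix $U$ with $\|U-V\|_*\le\sqrt c\,n/\sqrt d$ and a realization of cost less than $8cn^2/m^2$. We apply Proposition~\ref{prop:compress}, using $\mu\le2m$ and $p\le1/(nd)$. It shows that $V$ is $(4\varepsilon n,t)$-close to an element of $\U_m$, with
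\[
t=\big(\sqrt c+408\sqrt{8c/\varepsilon}\big)\,n/\sqrt d.
\]
For small $c$ we have $t\le\varepsilon n/\sqrt d$, a contradiction. This proves the bound on $\R(T)$.

Finally, by~\eqref{eq:weights},
\[
\frac{T+2}2\,\R(T)=(1-\beta)\sum_k\beta^k(k+1)\err(k).
\]
The upper limit of the right side as $T\to\infty$ is at most $\sigma^2$, which gives the bound on $\sigma^2$.
\end{proof}

\subsection{Upper bounds}\label{sect:upper}
Both upper bounds rest on the standard martingale decomposition of a time average.

\begin{lemma}\label{lem:poisson}
Suppose that a protocol has $\sup_k\Exp\|s(k)\|^2<\infty$, and that a matrix $F$ satisfies $F\bar X=C-VP$. Then
\[
\sigma^2\le\limsup_{k\to\infty}\;p\sum_e\Exp\|FX_es(k)\|^2.
\]
\end{lemma}

\begin{proof}
We have $y(\ell)-x'=F\bar Xs(\ell)$, and so
\[
(k+1)(\bar y(k)-x')=F\big(s(0)-s(k+1)\big)+\sum_{\ell=0}^kF(\bar X-X_{\theta(\ell)})s(\ell).
\]
The first term is bounded in mean square. The summands are martingale differences, and their second moments are at most $p\sum_e\Exp\|FX_es(\ell)\|^2$.
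\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:original}]
The opinions stay in $[-1,1]$. The $x$-component of $\bar Xs$ is $p\diag(W)(V^{-1}x-u)$, so Lemma~\ref{lem:poisson} applies with $Fs=|\E|\,V\diag(W)^{-1}x$. For every edge,
\[
\|FX_es(k)\|\le n(d+1)\|V\|\Big(\frac{2\lambda}d+\frac2{d+1}\Big)\le(4\lambda+2)\|V\|\,n.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Collect the opinions, copies and corrections of Section~\ref{sect:pool} in a vector $z$, and write $x=C_0z$. The protocol has the form
\[
z(k+1)=z(k)-\alpha\big(G_{\theta(k)}z(k)-B_{\theta(k)}u\big),
\]
where $G_e$ and $B_e$ do not depend on $\alpha$. Let $G=\sum_eG_e$ and $B=\sum_eB_e$. The vector $Bu$ has $u_\ell$ in the position of $x_\ell$ and zeros elsewhere.

\emph{The mean dynamics.} Suppose that $Gz=b$, where $b$ vanishes at the copies $v_{i\ell}$, $i\neq\ell$. The equations for the copies force $v_{i\ell}=x_\ell$ along the trees. For $\ell\in I$, let $\hat b_\ell$ be the sum of the entries of $b$ at the positions $r_{i\ell}$, $i\in I$, including $r_{\ell\ell}=x_\ell$. When we add the corresponding equations, the transfers of step~3 cancel and we obtain $(\Delta-A)x=\hat b$. Thus
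\begin{equation}\label{eq:solve}
C_0z=V\hat b.
\end{equation}

The off-diagonal entries of $G$ are nonpositive. List first the copies $v_{i\ell}$, by increasing tree distance from $i$ to $\ell$, and then the corrections, by decreasing distance. The principal submatrix of $G$ on these variables is then triangular with unit diagonal, so it has a nonnegative inverse. By the computation above, its Schur complement is $\Delta-A$, whose inverse $V$ is nonnegative too. The block inversion formula shows that $G^{-1}$ exists and is nonnegative. A matrix with nonpositive off-diagonal entries and a nonnegative inverse has all its eigenvalues in the open right half-plane~\cite[Chapter~6]{BP}. Let $z^\star=G^{-1}Bu$. By~\eqref{eq:solve}, $C_0z^\star=x'$, and all copies in $z^\star$ are exact.

\emph{The fluctuations.} Put $\zeta=z-z^\star$ and $f_e=G_ez^\star-B_eu$. Then $\sum_ef_e=0$ and
\[
\zeta(k+1)=\zeta(k)-\alpha\big(G_{\theta(k)}\zeta(k)+f_{\theta(k)}\big).
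\]
Let $Z\succ0$ solve $G^\top Z+ZG=I$. The conditional mean of the increment of $\zeta^\top Z\zeta$ is
\[
-\alpha p\|\zeta\|^2+O\big(\alpha^2(1+\|\zeta\|^2)\big),
\]
with a constant independent of $\alpha$ and $k$. For small $\alpha$ the state is therefore bounded in mean square, and $\limsup_k\Exp\|\zeta(k)\|^2=O(\alpha)$. Lemma~\ref{lem:poisson} applies with $Fs=(\alpha p)^{-1}C_0G^{-1}z$, for which $FX_es=|\E|\,C_0G^{-1}(G_e\zeta+f_e)$. Letting $\alpha\to0$, we conclude that
\[
\sigma_m^2\le|\E|\sum_e\Exp\|C_0G^{-1}f_e\|^2.
\]

\emph{The noise of one edge.} Let $e=(i,j)\in I\times J$, and let $A_{IJ}$ be $A$ with the entries outside $I\times J$ set to zero. The vector $f_e$ vanishes at the copies, and the transfers cancel in $\hat f_e$. From~\eqref{eq:solve} and $\Delta x'-u=Ax'$ we get
\[
C_0G^{-1}f_e=V\Big(\frac{\e_i\e_i^\top A}{d_i}-\frac{A_{IJ}}{n_{IJ}}\Big)Vu.
\]
Since $\Exp[uu^\top]=I$, the mean square of this vector is at most
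\[
2\|V\|^4a_{\max}^2\Big(\frac1{d_i}+\frac1{n_{IJ}}\Big).
\]
Over all edges, the terms $1/d_i$ sum to $n$ and the terms $1/n_{IJ}$ sum to $q$.
\end{proof}

\section{Conclusion and open problems}\label{sect:conclusion}
We have measured how far the ergodic estimate of~\cite{FRTI} can be improved by redesigning the meetings. On regular networks with random influences, and for $m$ in the range~\eqref{eq:range}, linear time-invariant rules with $m$ variables per agent gain at most a factor of order $m^2$ over the original dynamics. On dense regular networks and on ring lattices, pooling the meetings of small groups achieves this gain.

Three questions remain. On sparse networks with few short cycles, grouping merges few edges, and we do not know the order of $\sigma_m^2$. On the complete graph, we do not know whether the inverse-square law persists between $\sqrt{n/\log n}$ and $\sqrt n$. Finally, our lower bound uses uniform sampling, linearity and time invariance. The trade-off may be different if the designer can choose the meeting probabilities, or use nonlinear or time-varying rules.

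\begin{thebibliography}{99}
\bibitem{ACFO} D.~Acemoglu, G.~Como, F.~Fagnani and A.~Ozdaglar. Opinion fluctuations and disagreement in social networks. \emph{Math. Oper. Res.}, 38(1):1--27, 2013.
\bibitem{BSS} J.~Batson, D.~A. Spielman and N.~Srivastava. Twice-Ramanujan sparsifiers. \emph{SIAM J. Comput.}, 41(6):1704--1721, 2012.
\bibitem{BP} A.~Berman and R.~J. Plemmons. \emph{Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.
\bibitem{Forster} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.}, 65(4):612--625, 2002.
\bibitem{FRTI} P.~Frasca, C.~Ravazzi, R.~Tempo and H.~Ishii. Gossips and prejudices: ergodic randomized dynamics in social networks. arXiv:1304.2268, 2013.
\bibitem{FJ} N.~E. Friedkin and E.~C. Johnsen. Social influence networks and opinion change. \emph{Advances in Group Processes}, 16:1--29, 1999.
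\bibitem{IT} H.~Ishii and R.~Tempo. Distributed randomized algorithms for the PageRank computation. \emph{IEEE Trans. Automat. Control}, 55(9):1987--2002, 2010.
\bibitem{KPM} S.~Kar, M.~P\"uschel and J.~M.~F. Moura. Finite-time in-network computation of linear transforms. arXiv:2104.01502, 2021.
\bibitem{Mat} J.~Matou\v{s}ek. \emph{Lectures on Discrete Geometry}. Springer, 2002.
\bibitem{OT} A.~Olshevsky and J.~N. Tsitsiklis. A lower bound for distributed averaging algorithms. arXiv:1003.5941, 2010.
\bibitem{PJ} B.~T. Polyak and A.~B. Juditsky. Acceleration of stochastic approximation by averaging. \emph{SIAM J. Control Optim.}, 30(4):838--855, 1992.
\bibitem{RFTI} C.~Ravazzi, P.~Frasca, R.~Tempo and H.~Ishii. Ergodic randomized algorithms and dynamics over networks. \emph{IEEE Trans. Control Netw. Syst.}, 2(1):78--87, 2015.
\bibitem{SSV} V.~Sharan, A.~Sidford and G.~Valiant. Memory-sample tradeoffs for linear regression with small error. arXiv:1904.08544, 2019.
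\bibitem{SI} A.~Suzuki and H.~Ishii. Efficient PageRank computation via distributed algorithms with web clustering. arXiv:1907.09979, 2019.
\bibitem{Tal} M.~Talagrand. A new look at independence. \emph{Ann. Probab.}, 24(1):1--34, 1996.
\bibitem{Warren} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133:167--178, 1968.
\end{thebibliography}

\end{document}
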